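# Representing Frequent Entities with Few Points in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

An entity finder summarizes a dataset by a few of its points, chosen so that every ball holding a fraction $f$ of the data contains one of them once its radius is multiplied by $c$. The Hop And Count algorithm of Alet et al. stores about $\log(1/f)/f$ random samples. It achieves $c$ close to 1 on high-dimensional Gaussian mixtures, and it can be pruned to about $1/f$ outputs with $c$ close to 7. We ask whether Euclidean data allow both at once, and show that they do not. For every $c=1+\eta\le 1.01$, the worst-case number of outputs is $\Theta\big(\log(1/f)/(\eta^2f)\big)$, so no selection rule beats random sampling by more than a constant. We also show that $O(1/f)$ outputs always suffice if and only if $c>\sqrt3$.

## 1 Introduction

A system that finds the main characters of a video should show a few of the faces it saw, and every frequent face should resemble one of those shown. Alet, Chitnis, Kaelbling and Lozano-Pérez [2018] formalized this task as *heavy hitters* in a metric space. Their algorithm, HAC, keeps on the order of $\log(1/f)/f$ random elements of a stream. If a ball of radius $r$ holds a fraction $f$ of the stream, some output lies within $3r$ of its center.

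They improve this guarantee in two directions. The first is **economy**: a post-processing step removes the logarithm, but raises the factor 3 to about 7. The second is **accuracy**: on well-separated Gaussians in high dimension, the factor is close to 1 for most dense points.

Can the two improvements be combined? There is reason to hope so. In the analysis of HAC the logarithm comes from coupon collecting, which suggests that the extra samples are duplicates and that careful pruning could discard them at little cost.

In this paper we show that the extra samples can be indispensable. On some Euclidean datasets, every set of data points accurate to within 1% is as large as the random sample, up to a constant. Our bound is tight in both the frequency and the accuracy. We then find the exact accuracy at which economy becomes possible.

### 1.1 Euclidean setting

We allow any dimension and make no assumption on the distribution. As in HAC, outputs are data points, because a user can inspect a real detection but not an average of embeddings. Our main construction uses only unit vectors, so it also applies to normalized embeddings compared by cosine distance.

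### 1.2 Related work

In general metrics, greedy selection gives $1/f$ representatives with a constant factor. These are the *density nets* of Chan, Dinitz and Gupta [2006], also studied in fair clustering [Jung et al., 2020]. Cohen et al. [2026] use the factor-3 problem in private clustering.

With factor exactly 1, our object is an *$\varepsilon$-net* for balls [Haussler and Welzl, 1987]. Such nets can need a logarithmic overhead even for simple geometric ranges [Pach and Tardos, 2013]. For lines in the plane, the bounds of Alon [2012], Balogh and Solymosi [2018] and Balogh and Samotij [2020] were recently made optimal by Hoshen and Samotij [2026]. These results concern exact containment. In contrast, we need every excluded point to be farther away by a factor that does not shrink with $f$. From Balogh and Solymosi we take the plan of sampling an incidence structure and describing its transversals by short fingerprints.

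The closest work is on nets with a margin. Bourneuf, Charbit and Thomassé [2025], Ivanov, Jung and Naszódi [2026], and Alon, Hanneke, Moran and Waknine [2026] give dimension-free upper bounds for slightly enlarged balls. The last of these pays a logarithmic overhead, and proves a lower bound for Hamming balls of order $1/(\eta^2f)$ in our notation. Our main theorem shows that the logarithm is necessary, even at constant margin, and that it multiplies $1/\eta^2$. We claim little novelty for the matching upper bound. It is the PAC-Bayes margin argument of Langford and Shawe-Taylor [2002], adapted to all radii at once.

Our embeddings use tools from complexity theory. Rubinstein [2018] used algebraic-geometry codes to create constant distance gaps. The gap between Hamming distances 1 and 3 appears in hardness of clustering [Cohen-Addad and Karthik, 2019]. The Reed–Muller quotient of the cube underlies the short code of Barak et al. [2015].

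## 2 Problem setting

A dataset $\mathcal D$ is a multiset of $N$ points in $\mathbb R^d$. We write $B(p,r)$ for the closed Euclidean ball.

**Definition 2.1** [Alet et al., 2018]. For $p\in\mathbb R^d$, let $r_f(p)$ be the least $r$ for which $B(p,r)$ holds at least $fN$ data points.

**Definition 2.2.** A set $O\subseteq\mathcal D$ *serves* $p$ if it has a point within $c\,r_f(p)$ of $p$. It is a *$(c,f)$-cover* if it serves every $p\in\mathbb R^d$. Let $\operatorname{cov}(c,f)$ be the supremum, over all dimensions and datasets, of the size of the smallest $(c,f)$-cover.

A dataset of $\lfloor1/f\rfloor$ distinct points shows that $\operatorname{cov}(c,f)\ge\lfloor1/f\rfloor$ for every $c$.

### 2.1 Description of the algorithms

The first algorithm draws $m$ independent uniform samples. This is what HAC holds in memory at any given time.

The second is a post-processing rule. It visits a finite list of queries in increasing order of $r_f$. When a query $p$ is not yet served, it outputs a few data points of $B(p,r_f(p))$ whose convex hull contains an approximate center of all the data in that ball.

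### 2.2 Guarantees

All proofs are in Appendix A. We first record that accuracy needs no Gaussian assumption.

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $0<\eta\le1$ and*
$$m\ge \frac Cf\left(\frac{\ln(2/f)}{\eta^2}+\ln\frac1\delta\right).$$
*With probability at least $1-\delta$, every $p\in\mathbb R^d$ has at least $fm/8$ of the $m$ samples within distance $(1+\eta)r_f(p)$.*

Our main result is that this size cannot be improved, even offline and with unlimited computation.

**Theorem 2.2.** *There is an absolute $f_0>0$ such that, for all $f\le f_0$ and $0<\eta\le1/100$,*
$$\operatorname{cov}(1+\eta,f)=\Theta\left(\frac{\log(1/f)}{\eta^2f}\right),$$
*with absolute implied constants.*

The idea is to take the data to be random points of a plane, and the entities to be lines. Meeting every well-populated line takes a constant fraction of the data. The difficulty is to turn lines into balls with a fixed gap. We do this by working over the function field of a curve with many rational points. There, incidence can be tested by one random evaluation in a field of constant size, and the acceptance probability of the test is an inner product.

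Some overhead remains for much larger factors.

**Theorem 2.3.** *For $1\le c<\sqrt3$ there is an integer $k=\log_2\frac1{3-c^2}+O(1)$ such that, as $f\to0$,*
$$\operatorname{cov}(c,f)=\Omega\big(f^{-1}\log^{1/k}(1/f)\big).$$
*Moreover, $\operatorname{cov}(\sqrt3,f)=\Omega\big(f^{-1}\log\log(1/f)\big)$.*

Beyond $\sqrt3$ it disappears.

**Theorem 2.4.** *For $0<\epsilon\le1$, we have $\operatorname{cov}(\sqrt{3+\epsilon},f)=O\big(1/(\epsilon^2f)\big)$.*

### 2.3 Pruning the stored samples

Theorem 2.4 can be applied to the sample of Theorem 2.1, with frequency $f/8$. Hence, for fixed $c>\sqrt3$, a reservoir of $O(f^{-1}\log(2/(f\delta)))$ samples contains, with probability $1-\delta$, a $(c,f)$-cover of the whole stream of size $O(1/f)$. For $c\le\sqrt3$, the stream itself may contain no such cover.

The pruning rule takes polynomial time on a given list of queries. For all of $\mathbb R^d$ we prove that the subset exists, with no claim about running time.

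## 3 Conclusion

For accurate entity finding in Euclidean space, the size of a random sample is optimal in both frequency and accuracy. A number of outputs proportional to $1/f$ is possible exactly when the radius may grow by more than $\sqrt3$.

We have not determined the power of the logarithm for $1.01<c\le\sqrt3$. Our lower bounds also do not cover outputs outside the dataset. They are asymptotic, with very large constants, and typical embeddings may be much easier.

## References

- Alet, Chitnis, Kaelbling, Lozano-Pérez. Finding frequent entities in continuous data. IJCAI, 2018.
- Alon. A non-linear lower bound for planar epsilon-nets. *Discrete Comput. Geom.*, 2012.
- Alon, Hanneke, Moran, Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.
- Bădoiu, Clarkson. Smaller core-sets for balls. SODA, 2003.
- Balogh, Samotij. An efficient container lemma. *Discrete Analysis*, 2020.
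- Balogh, Solymosi. On the number of points in general position in the plane. *Discrete Analysis*, 2018.
- Barak, Gopalan, Håstad, Meka, Raghavendra, Steurer. Making the long code shorter. *SIAM J. Comput.*, 2015.
- Bhattacharyya, Kopparty, Schoenebeck, Sudan, Zuckerman. Optimal testing of Reed–Muller codes. FOCS, 2010.
- Bourneuf, Charbit, Thomassé. A dense neighborhood lemma. Preprint, 2025.
- Chan, Dinitz, Gupta. Spanners with slack. ESA, 2006.
- Cohen et al. Online differentially private consistent clustering. arXiv:2608.27896, 2026.
- Cohen-Addad, Karthik C. S. Inapproximability of clustering in $L_p$ metrics. FOCS, 2019.
- Garcia, Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *J. Number Theory*, 1996.
- Haussler, Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- Hoshen, Samotij. Optimal lower bounds for epsilon-nets for lines in the plane. arXiv:2608.11457, 2026.
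- Ivanov, Jung, Naszódi. The VC dimension of partial concept classes via Radon's theorem. arXiv:2607.10751, 2026.
- Jung, Kannan, Lutz. A center in your neighborhood: fairness in facility location. FORC, 2020.
- Langford, Shawe-Taylor. PAC-Bayes and margins. NIPS, 2002.
- Orlitsky, Suresh, Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.
- Pach, Tardos. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.*, 2013.
- Rubinstein. Hardness of approximate nearest neighbor search. STOC, 2018.
- Szegő. *Orthogonal Polynomials*. AMS, 1939.

## A Appendix: proofs

| Factor $c$ | $f\cdot\operatorname{cov}(c,f)$ as $f\to0$ | Proved in |
|---|---|---|
| $1+\eta\le1.01$ | $\Theta(\eta^{-2}\log(1/f))$ | A.1, A.3 |
| $1.01<c<\sqrt3$ | between $\log^{1/k}(1/f)$ and $\log(1/f)$ | A.1, A.4 |
| $\sqrt3$ | between $\log\log(1/f)$ and $\log(1/f)$ | A.1, A.4 |
| $c>\sqrt3$ | $\Theta_c(1)$ | A.5 |

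*Table 1: Orders of growth. All superlinear lower bounds rest on Section A.2.*

### A.1 Sampling

**Proof of Theorem 2.1.** Let $\mu$ be the uniform distribution on $\mathcal D$, and let $S$ be the multiset of samples.

We first reduce to a few coordinate frames. For as long as possible, remove from the data a group of $\lceil fN\rceil$ points of least diameter. This gives at most $1/f$ groups $A_i$, with diameters $d_i$. Fix $a_i\in A_i$. By a Chernoff bound, with probability $1-\delta/2$ every group receives at least $fm/2$ samples.

Take any $p$ and let $r=r_f(p)$. The ball $B(p,r)$ meets some group. The first such group $A_i$ has $d_i\le2r$, because the whole ball was still available when $A_i$ was chosen. If $d_i\le\eta r$, then $A_i\subseteq B(p,(1+\eta)r)$ and we are done.

Otherwise $2^jd_i\in[r,2r]$ for some integer $0\le j\le\lceil\log_2(1/\eta)\rceil$. Use $a_i$ as the origin and $2^jd_i$ as the unit, so that $1/2\le r\le1$ and $|p|\le3$. There are at most $2/(\eta f)$ such frames, and they do not depend on $S$.

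In each frame consider the random set
$$H=\{x:|x|^2-2\langle x,z\rangle\le\rho\},$$
where $(z,\rho)$ is Gaussian with covariance $\sigma^2I$ and $\sigma^2=\eta^2/(7200\ln(16/f))$. Under the prior $P$ its mean is zero. Under $Q_p$ its mean is $(p,(1+\eta)r^2-|p|^2)$. Thus $\mathrm{KL}(Q_p\|P)\le45/\sigma^2$.

Write $t=|x-p|$. Under $Q_p$, we have $x\in H$ exactly when $t^2-(1+\eta)r^2$ is at most a centered Gaussian of standard deviation $\sigma\sqrt{4|x|^2+1}$.

- If $t\le r$, the first quantity is at most $-\eta/4$, and the deviation is at most $15\sigma$.
- If $t>(1+\eta)r$, the first quantity is at least $\eta t/4$, and the deviation is at most $15\sigma t$.

So a point of the first kind is excluded, or a point of the second kind included, with probability at most $e^{-\eta^2/(7200\sigma^2)}=f/16$.

For fixed $H$ we have $\mathbb E_S\exp(m\mu(H)/2-|S\cap H|)\le1$. Average over $P$, apply Markov's inequality, and take a union bound over frames. The Donsker–Varadhan inequality then gives, with probability $1-\delta/2$ and for all $p$ at once,
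$$\frac m2\,\mathbb E_{Q_p}\mu(H)-\mathbb E_{Q_p}|S\cap H|\le\frac{45}{\sigma^2}+\ln\frac4{\eta f\delta}.$$
If $B(p,(1+\eta)r)$ had fewer than $fm/8$ samples, the left side would be at least $fm(\frac{15}{32}-\frac18-\frac1{16})>fm/4$. This is impossible for large $C$. ∎

### A.2 Blocking lines with a random set of points

**Definition A.1.** An *$n$-configuration* is a set $V$ of $M$ points and a list of $M$ subsets, called *lines*. Every line has $n$ points, every point lies on $n$ lines, and two points share at most two lines.

Counting the points on the lines through one point gives $M\ge n^2/4$.

**Intuition.** We want to show that a small subset of a random set $X$ must miss many lines. The argument has four parts.

1. Besides deleting points of $X$, we allow any point to be attenuated. We study the cheapest way to bring the average surviving weight of a line down to $e^{-y}$.
2. In a cheapest solution, the deleted points are among the few points of high influence.
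3. Influences can be estimated from a short fingerprint. A random $X$ has few points in any small set with a short description, so deletions are a small part of the cost.
4. Halving the attenuation therefore halves $y$ and almost halves the cost. We repeat this down to $y=1$, where a union bound suffices.

For the third part we use the smoothed Good–Toulmin estimator of Orlitsky, Suresh and Wu [2016].

**Lemma A.1.** *For $0<\tau\le1/2$ and $\lambda>0$ there is a function $\kappa$ on the nonnegative integers, with $|\kappa|\le e^{\lambda/\tau}$, that has the following property. Let $E$ be finite and $g:E\to[0,1]$. If $F$ contains each $x\in E$ independently with probability $\tau(1-g(x))$, then*
$$\Big|\mathbb E\,\kappa(|F|)-\prod_{x\in E}g(x)\Big|\le e^{-\lambda/2}.$$

**Proof.** Let $R$ be Poisson with mean $\lambda$, let $t=(1-\tau)/\tau\ge1$, and put $\kappa(j)=(-t)^j\Pr(R\ge j)$. Then $|\kappa(j)|\le\mathbb E\,t^R\le e^{\lambda/\tau}$.

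Generate $F$ by first drawing a set $U$ with probabilities $1-g(x)$, and then keeping each of its elements with probability $\tau$. The set $U$ is empty with probability $\prod g(x)$, and $\kappa(0)=1$. Given $|U|=u\ge1$, the mean of $\kappa(|F|)$ is
$$(1-\tau)^u\,\mathbb E\sum_{j\le R}(-1)^j\binom uj=(1-\tau)^u\,\mathbb E\left[(-1)^R\binom{u-1}R\right]=(1-\tau)^ue^{-\lambda}L_{u-1}(\lambda).$$
Here $L_{u-1}$ is the Laguerre polynomial, which satisfies $|L_{u-1}(\lambda)|\le e^{\lambda/2}$ [Szegő, 1939, §7.21]. ∎

**Lemma A.2.** *Let $n$ exceed an absolute constant. Every $n$-configuration has a nonempty subset $X\subseteq V$ and an integer $\Delta=\Theta(\log n)$ with the following property. Call a line heavy if it has at least $\Delta$ points of $X$. Then every subset of $X$ that meets all heavy lines has at least $|X|/2016$ points.*

**Proof.** Let $Y$ be the largest power of two not exceeding $10^{-7}\ln n$, and let $\Delta=8Y$. Throughout, $y$ ranges over $1,2,4,\dots,Y$.

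*Step 1: sets with short descriptions.* Put
$$\tau_y=\frac y{10^4Y},\qquad s_y=\frac{yM}n,\qquad b_y=4\tau_ys_y.$$
Let $\kappa_y$ come from Lemma A.1 with $\tau=\tau_y$ and $\lambda=10y$. Then $|\kappa_y|\le e^{10^5Y}\le n^{1/100}$. For $F\subseteq V$ define the score
$$\hat\partial_{y,F}(x)=\frac1n\sum_{\ell\ni x}\kappa_y\big(|F\cap(\ell\setminus\{x\})|\big).$$
Let $B_{y,F}$ consist of the $\lceil5n^{-3/4}M\rceil$ points of highest score, with ties broken in a fixed order.

*Step 2: choosing $X$.* Include each point independently with probability $16Y/n$. With probability tending to 1:

- (i) $|X|\le32YM/n$;
- (ii) at most a fraction $e^{-Y}$ of the lines are not heavy;
- (iii) $|X\cap B_{y,F}|\le5b_y$ for every $y$ and every $F\subseteq V$ with $|F|\le b_y$.

Property (i) is a Chernoff bound. A line fails to be heavy with probability at most $e^{-2Y}$, so Markov's inequality gives (ii).

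For (iii), note that $b_y\ge M/(2500Yn)\ge n/(10^4Y)$. There are at most $(eM/b_y)^{b_y}\le n^{2b_y}$ sets $F$. For each one, the mean of $|X\cap B_{y,F}|$ is $O(Y^2n^{-3/4})\,b_y\le n^{-1/2}b_y$. It therefore exceeds $5b_y$ with probability at most $n^{-5b_y/2}$, and a union bound applies.

Fix an $X$ satisfying (i)–(iii).

*Step 3: plans.* A *plan* is a pair $(T,\phi)$ with $T\subseteq X$ and $\phi:V\to[0,\infty)$. Set $g=0$ on $T$ and $g=e^{-\phi}$ elsewhere. Define
$$Z=\frac1M\sum_\ell\prod_{x\in\ell}g(x),\qquad \text{cost}=\frac nM\Big(21|T|+\sum_x\phi(x)\Big).$$
Let $K(y)$ be the least cost of a plan with $Z\le e^{-y}$. The minimum exists by compactness. The plan $T=\emptyset$, $\phi\equiv y/n$ shows that $K(y)\le y$. Every plan satisfies
$$1-Z\le\frac nM\sum_x(1-g(x))\le\text{cost}.\tag{1}$$
In particular, $K(1)\ge1-1/e$.

We will show in Steps 4 and 5 that a plan attaining $K(y)$ has
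$$|T|\le10b_y.\tag{2}$$

*Step 4: few points have high influence.* Fix such a plan, with $T\ne\emptyset$. By (1), $\sum_x(1-g(x))\le s_y$. Define the influence
$$\partial(x)=\frac1n\sum_{\ell\ni x}\ \prod_{x'\in\ell\setminus\{x\}}g(x')\in[0,1].$$
Changing the single value $g(x)$ by $\xi$ changes $Z$ by $\frac nM\xi\,\partial(x)$. Also, the average of $g(x)\partial(x)$ over $V$ equals $Z$.

Let $x_0$ minimize $\partial$ on $T$, and put $\theta=\partial(x_0)$. Removing $x_0$ from $T$ saves $21n/M$, raises $Z$ by at most $\theta n/M$, and lowers no influence. Optimality gives $\theta>0$ and $Z>e^{-y}-n/M\ge e^{-y}/2$.

No point has $g(x)\partial(x)\ge2\theta$. Otherwise we could remove $x_0$ and add 1 to $\phi(x)$. The second change lowers $Z$ by at least $(1-1/e)\,2\theta n/M$, so we would have a cheaper feasible plan. Averaging over $x$ gives
$$\theta\ge Z/2\ge e^{-y}/4\ge n^{-10^{-7}}/4.$$

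Similarly, fewer than 20 points have $g(x)\partial(x)\ge\theta/8$. Otherwise remove $x_0$ and add 1 to $\phi$ at 20 of them, one at a time. Each addition lowers the influence of any other point by at most $2/n$. Together the additions lower $Z$ by at least
$$\frac nM\cdot20\Big(1-\frac1e\Big)\Big(\frac\theta8-\frac{40}n\Big)\ge\frac nM\theta,$$
and the plan is again feasible and cheaper.

At most $2s_y$ points have $g<1/2$. Hence
$$|\{x:\partial(x)\ge\theta/4\}|\le2s_y+20\le n^{-3/4}M.\tag{3}$$

*Step 5: the fingerprint.* Draw $F$ by including each $x$ independently with probability $\tau_y(1-g(x))$. Then $\mathbb E|F|\le b_y/4$. By Lemma A.1, the mean of $\hat\partial_{y,F}(x)$ is within $e^{-5y}\le\theta/8$ of $\partial(x)$.

To bound its variance, expand each of its $n$ summands in the orthogonal (Hoeffding) decomposition over the membership indicators of $F$. A nonempty subset of $V\setminus\{x\}$ lies in at most two lines through $x$, so each nonconstant component occurs in at most two summands. The variance of the sum is therefore at most twice the sum of the variances. This gives $\operatorname{Var}\hat\partial_{y,F}(x)\le2n^{-0.98}$.

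Call $x$ *bad* if $|\hat\partial_{y,F}(x)-\partial(x)|>\theta/4$. By Chebyshev's inequality, each point is bad with probability at most $n^{-3/4}$. By Markov's inequality, there is an outcome in which $|F|\le b_y$, at most $4n^{-3/4}M$ points are bad, and at most half of $T$ is bad.

In that outcome, (3) shows that at most $5n^{-3/4}M$ points score at least $\theta/2$. All of them lie in $B_{y,F}$, and they include half of $T$. Since $T\subseteq X$, property (iii) gives (2).

*Step 6: halving.* By (2), the set $T$ contributes at most $210\,b_yn/M\le y^2/(8Y)$ to the cost. The plan $(T,\phi/2)$ replaces $g$ by $\sqrt g$, so by Cauchy–Schwarz it has $Z\le e^{-y/2}$. Therefore, for $y\ge2$,
$$\frac{K(y/2)}{y/2}\le\frac{K(y)}y+\frac y{8Y}.$$
Summing over $y=2,4,\dots,Y$ gives $K(Y)/Y\ge1-1/e-1/4>1/3$.

Finally, let $T\subseteq X$ meet all heavy lines. By (ii), the plan $(T,0)$ has $Z\le e^{-Y}$. So $21|T|n/M\ge Y/3$, and (i) gives $|T|\ge|X|/2016$. ∎

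### A.3 Factors close to 1

**Proof of Theorem 2.2.** The upper bound is Theorem 2.1 with $\delta=1/2$. For the lower bound we use the following result of Garcia and Stichtenoth [1996]. For $q=256$ and each $h=16^i$, $i\ge1$, there is a function field over $\mathbb F_q$ with genus at most $h$ and at least $15h$ rational places. Take the largest such $h$ with $q^{8h}\le1/f$.

*The configuration.* Fix a rational place $P_\infty$ and a set $\mathcal P$ of $8h$ other rational places. Let $\mathcal L_j$ be the space of functions with no poles except one of order at most $j$ at $P_\infty$. We have $\dim\mathcal L_j\le j+1$, and Riemann's inequality gives $\dim\mathcal L_{2h}\ge h$.

Take points $(x,y)$ and lines $(a,b)$, both from $\mathcal L_{2h}\times\mathcal L_{4h}$. A point lies on a line when $y=ax+b$. Since $ax\in\mathcal L_{4h}$, a line has one point for each $x$, and a point has one line for each $a$. Two points share at most one line, because we are in a field. This is an $n$-configuration with $n\ge q^h$ and $M\le q^{6h+2}\le1/f$. Lemma A.2 supplies $X$ and $\Delta=\Omega(\log(1/f))$.

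*The embedding.* With orthonormal vectors indexed by $\mathcal P\times\mathbb F_q^2$, define the unit vectors
$$u_{x,y}=\frac1{\sqrt{8h}}\sum_{P\in\mathcal P}e_{P,\,x(P),\,y(P)},\qquad v_{a,b}=\frac1{\sqrt{8hq}}\sum_{P\in\mathcal P}\sum_{\xi\in\mathbb F_q}e_{P,\,\xi,\,a(P)\xi+b(P)}.$$
Their inner product is $1/16$ times the fraction of places in $\mathcal P$ at which $y-ax-b$ vanishes. A nonzero member of $\mathcal L_{4h}$ has at most $4h$ zeros. So the inner product equals $1/16$ for an incident pair, and is at most $1/32$ otherwise.

*The dataset.* Put
$$t=\lfloor(100\eta)^{-2}\rfloor\ge1,\qquad J=\left\lfloor\frac{t\Delta}{f|X|}\right\rfloor\ge2t.$$
Let $\mathcal D$ consist of $J$ embedded copies of $X$ in mutually orthogonal subspaces. Let $O$ be a $(1+\eta,f)$-cover.

Suppose $O$ misses a heavy line in each of $t$ different copies. Let $v_1,\dots,v_t$ be the vectors of those lines, and consider the unit vector $p=t^{-1/2}\sum_jv_j$. The lines carry at least $t\Delta\ge f|\mathcal D|$ data points. Hence
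$$r_f(p)^2\le2-\frac1{8\sqrt t},\qquad\text{while}\qquad|p-o|^2\ge2-\frac1{16\sqrt t}\quad\text{for all }o\in O.$$
The ratio of these bounds is at least $1+1/(32\sqrt t)>1+3\eta>(1+\eta)^2$. So $p$ is not served, a contradiction.

Thus $O$ meets all heavy lines in at least $J/2$ copies, and
$$|O|\ge\frac J2\cdot\frac{|X|}{2016}\ge\frac{t\Delta}{8064f}=\Omega\left(\frac{\log(1/f)}{\eta^2f}\right).\qquad∎$$

### A.4 Factors up to $\sqrt3$

We now trade the size of the configuration for a wider gap.

**Lemma A.3.** *Let $X$ and $\Delta$ come from Lemma A.2, for a configuration with $M\le1/f$. Suppose $X$ is embedded in Euclidean space so that each heavy line $\ell$ has a ball $B(p,r)$ containing $X\cap\ell$, with $B(p,cr)$ disjoint from $X\setminus\ell$. Then $\operatorname{cov}(c,f)=\Omega(f^{-1}\log n)$.*

**Proof.** Take $\lfloor\Delta/(f|X|)\rfloor$ far-apart translates of $X$. In each translate, each of these centers has $r_f(p)\le r$. A cover must therefore meet every heavy line of every translate, which takes at least $\Delta/(4032f)$ points. ∎

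**Proof of Theorem 2.3.**

*First case: $c<\sqrt3$.* We use Theorem 1 of Bhattacharyya et al. [2010], which provides an absolute $\epsilon_1>0$ with the following property. If $u:\mathbb F_2^a\to\mathbb F_2$ has relative distance $\beta$ from the polynomials of degree at most $j$, then its sum over a uniformly random affine subspace of dimension $j+1$ is nonzero with probability at least $\min\{2^j\beta,\epsilon_1\}$.

Choose the least $k\ge4$ with $2^k\ge3/\epsilon_1$ and $3-6\cdot2^{-k}>c^2$. Let $\mathcal C$ be the Reed–Muller code of degree $a-k-1$ and length $n=2^a$. Its words have even weight, its minimum distance is $2^{k+1}>4$, and it has at most $2^{(a+1)^k}$ cosets.

The points are the cosets of even weight. Each odd coset defines a line, consisting of the $n$ cosets obtained from it by flipping one coordinate. Two points on a common line differ by a pair of coordinates. The minimum distance makes this pair unique, so they share at most two lines. We thus have an $n$-configuration.

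Map each coset to the 0/1 vector of its sums over all affine subspaces of dimension $a-k$. This is well defined, because codewords have zero sums. Rescale so that the squared distance between two vectors is $2^k$ times the fraction of entries in which they differ.

Consider a point and a line, and let $w$ be the least weight of a word in the difference of their cosets. The number $w$ is odd. A random subspace contains a given element of $\mathbb F_2^a$ with probability $2^{-k}$, and two given elements with probability at most $4^{-k}$.

- If $w=1$, the pair is incident and its squared distance is 1.
- If $w\in\{3,5\}$, count the subspaces that contain exactly one of the $w$ elements. The squared distance is at least $w(1-(w-1)2^{-k})>c^2$.
- If $w\ge7$, the cited theorem gives squared distance at least $\min\{w/2,\,2^k\epsilon_1\}\ge3$.

Take the largest $a$ with $2^{(a+1)^k}\le1/f$, and apply Lemma A.3.

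*Second case: $c=\sqrt3$.* The points are the $(n-1)$-subsets of a set of size $2n-1$, embedded as indicator vectors. Each $n$-subset $W$ defines the line of its $(n-1)$-subsets. This is an $n$-configuration with $M\le4^n$.

For a heavy line $W$, put
$$I=\{i\in W:W\setminus\{i\}\in X\},\qquad\alpha=\frac1{2|I|},\qquad p=\mathbf 1_W-\alpha\mathbf 1_I.$$
A point $A$ with $|W\setminus A|=j$ satisfies
$$|p-\mathbf 1_A|^2=2j-1-2\alpha|I\setminus A|+\alpha/2.$$
For points of $X$ on the line this equals $1-3\alpha/2$. Off the line we have $j\ge2$ and $|I\setminus A|\le j$, so it is at least $3-7\alpha/2>3(1-3\alpha/2)$. Apply Lemma A.3 with $n=\lfloor\log_4(1/f)\rfloor$. ∎

### A.5 Post-processing

**Proof of Theorem 2.4.** Let $c^2=3+\epsilon$. It suffices to serve an arbitrary finite list of queries. Indeed, if each of the finitely many small subsets of $\mathcal D$ failed on some query, those queries would form a finite list that no small subset serves.

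We use the core-set theorem of Bădoiu and Clarkson [2003]. A finite set $A$ inside a ball of radius $r$ has a subset of size $O(1/\xi)$ whose convex hull contains a point within $(1+\xi)r$ of every point of $A$. Take $\xi=\epsilon/6$, so that $(1+\xi)^2\le1+\epsilon/2$.

Visit the queries in increasing order of $r_f$. If $p$ is not yet served, *select* it and output such a subset of $\mathcal D\cap B(p,r_f(p))$. This serves $p$.

We show that each data point lies in the balls of at most $144/\epsilon$ selected queries. Each ball holds at least $fN$ points, so at most $144/(\epsilon f)$ queries are then selected, and the theorem follows.

Place a data point at the origin. Let $p_1,\dots,p_s$, with $s\ge2$, be the selected queries whose balls contain it, in *reverse* order of selection. Their radii satisfy $r_1\ge\dots\ge r_s$ and $|p_j|\le r_j$. Let $O_j$ be the subset output for $p_j$. Its convex hull contains a point $m_j$ with $|m_j|^2\le(1+\epsilon/2)r_j^2$.

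Since $O_s$ did not serve $p_1$, we have $cr_1<r_1+2r_s$, and so $r_1<3r_s$. Rescale so that all the radii lie in $[1/3,1]$.

For $i<j$, the set $O_j$ did not serve $p_i$. Thus every $o\in O_j$ satisfies
$$|p_i-o|^2-|p_j-o|^2>c^2r_i^2-r_j^2.$$
The left side is affine in $o$, so the inequality also holds at $m_j$. Using $|p_i|\le r_i$ and $r_i\ge r_j$, we get
$$2\langle p_j-p_i,m_j\rangle>(1+\epsilon)r_j^2+|p_j|^2.$$
This is affine in $p_i$, so we may replace $p_i$ by any $z$ in the convex hull of $p_1,\dots,p_{j-1}$. Since $2\langle p_j-z,m_j\rangle\le|p_j-z|^2+|m_j|^2$, we obtain
$$|z|^2-2\langle z,p_j\rangle>\epsilon r_j^2/2\ge\epsilon/18.\tag{4}$$

Define $z_1=p_1$ and $z_j=(1-\theta_j)z_{j-1}+\theta_jp_j$, with $\theta_j=2/(j+1)$. Put $u_j=|z_j|^2+\epsilon/18$. Expanding the square and applying (4) to $z_{j-1}$ gives
$$u_j\le(1-\theta_j)u_{j-1}+\theta_j^2\big(|p_j|^2+\epsilon/18\big)\le(1-\theta_j)u_{j-1}+2\theta_j^2.$$
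As $u_1\le2$, induction gives $u_j\le8/(j+1)$. Since $u_s\ge\epsilon/18$, we conclude that $s\le144/\epsilon$. ∎
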